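# The Price of Stale Sparse Codes: Online Sparsifying Transform Learning Needs Exponentially Many Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online sparsifying transform learning codes each signal only once, and is known to approach the stationary set of the expected cost. We ask how many signals it must see before it learns anything. Suppose that the data have a planted orthogonal sparsifying transform in dimension $n$, the sparsity level is proportional to $n$, the initialization is random, and the first block of signals has polynomial size. We prove that the first row of the planted transform is found after $\exp((\gamma+o(1))n/\log n)$ signals, for an explicit constant $\gamma$. At any smaller exponent, the learned transform sparsifies the data no better than it sparsifies white noise. From the same initialization, batch learning on polynomially many signals finds a row in $(\gamma+o(1))n/\log n$ iterations, and a forgetting factor also makes the online sample size polynomial. The proof determines the time at which hard-thresholding alternating minimization leaves a random start, with all $n$ rows interacting.**

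***Index Terms*—Sparsifying transforms, Online learning, Sample complexity, Random initialization, Alternating minimization, Concentration of measure.**

## I. Introduction

This paper studies the sample complexity of the online transform learning algorithms whose convergence was established by Ravishankar and Bresler [1].

### A. Background and Contributions

A transform $W$ sparsifies a signal $y$ if $Wy$ is close to a sparse vector. Batch learning [3] recomputes every sparse code whenever $W$ changes. Online learning [2], following Mairal et al. [4], keeps the code that a signal received on arrival. By [1], the objectives built from stale and from recomputed codes have the same limit, and the iterates approach the stationary set. These results concern a fixed dimension and an unlimited stream. We show that in high dimension the stale codes have an exponential cost: *the logarithm of the number of signals that the online algorithm needs is asymptotic to the number of iterations that the batch algorithm needs.* We also compute that number.

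Later work gives rates of approach to stationarity for related schemes [5]. Such rates do not settle our question, because a random transform is already nearly stationary. The recovery guarantees that we know for hard-thresholding alternating minimization, batch or online, require an informative initialization [6]–[8]. Guarantees from a random start exist for other algorithms, which seek one atom at a time on the sphere [9]–[11]. The entrywise $\ell_4$ objective on the orthogonal group, which will emerge in our analysis, has been studied through its local convergence theory [12] and its local maxima [13]. To our knowledge, no earlier result shows that the algorithms of [2], [3] find a planted row from a random start, or gives a superpolynomial lower bound for the online algorithm on planted data.

Two ideas in our argument are known. First, running averages are slow, since $t$ steps of size $1/t$ cover a time of only $\log t$ [14], [15]. This is one motivation for forgetting factors [16]. Second, high-dimensional gradient methods are often governed by scalar equations that blow up in finite time [17], so that the largest initial correlation wins. The closest results of this kind treat a fixed number of orthogonal directions [18], or many neurons that are decoupled by a small initialization [19].

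Here there are $n$ directions in $\mathbb R^n$, coupled both by the transform update and by the selection of the $s$ largest coefficients. We control the selection through sharp bounds on mixed derivatives. We control the update by applying concentration of measure to the whole trajectory, viewed as a function of its starting point.

### B. Problem Formulations

Given signals $y_j$, codes $\hat x_j$, and nonnegative weights $p_j$ summing to one, the transform update of [1]–[3] solves

$$\min_{W\in\mathbb R^{n\times n}}\ \sum_j p_j\Big\{\|Wy_j-\hat x_j\|_2^2+\lambda_0\|y_j\|_2^2\big(\|W\|_F^2-\log|\det W|\big)\Big\}. \tag{1}$$

The solution depends only on $B=\sum_jp_j\hat x_jy_j^T$ and $\Gamma=\sum_jp_jy_jy_j^T$. The code of $y$ under $W$ is $H_s(Wy)$, where $H_s$ keeps the $s$ entries of largest magnitude.

### C. Algorithms

At update $J\ge1$, let $\hat F_J(W)$ be the average of $H_s(Wy)y^T$ over the current block of signals. Set

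$$B_J=(1-\eta_J)B_{J-1}+\eta_J\hat F_J(\hat W_{J-1}),\qquad \eta_1=1,$$

update $\Gamma_J$ with the same weights, and let $\hat W_J$ solve (1). We consider three cases.

- **Online.** The first block has $M_1$ fresh signals, and each later block has $M\le M_1$. After $t_J$ signals, $\eta_J=M/t_J$ for $J\ge2$. For $M=M_1$ this is the algorithm for (P2) in [1]. For $M=1$ it is the algorithm for (P1), with its first update postponed.
- **Online with forgetting [2].** Every block has $M_1$ fresh signals, and block $j$ has weight proportional to $\kappa^{J-j}$ for a fixed $\kappa\in(0,1)$. Thus $\eta_J=(1-\kappa)/(1-\kappa^J)$.
- **Batch [3].** Every block consists of the same $M_1$ signals, and $\eta_J=1$.

The *effective time* is $\tau_J=\sum_{j\le J}\eta_j$. In the three cases it equals

$$\log(t_J/M_1)+O(1),\qquad (1-\kappa)J+O(1),\qquad J. \tag{2}$$

Section II gives notation and assumptions. Section III states the results, Section IV proves them, and Section V concludes.

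## II. Notations and Assumptions

### A. Notations

We write $Q^{\circ p}$ for the entrywise power, $\|Q\|_{\max}$ for the largest entry in magnitude, and $\mathcal P(A)$ for the orthogonal polar factor. Put

$$\Pi(Q,G)=G-QG^TQ,\qquad \ell=\sqrt{(\log n)/n}.$$

The symbol $O_F(x)$ denotes a matrix of Frobenius norm $O(x)$. Constants $C$ may change between occurrences. Unless stated otherwise, they depend only on the fixed parameters in A1 and A2. Throughout, $n$ is sufficiently large.

### B. Assumptions

**(A1) Planted Transform.** The signals are independent copies of $y=W_*^Tx$, where $W_*$ is orthogonal and $x_j=\sqrt{V_j}Z_j$. The $Z_j$ are standard normal, the $V_j$ are copies of a variable $V$, and all are independent. The law of $V$ is fixed, with $\mathbb EV=1$, $\operatorname{Var}V>0$, and $0<v_-\le V\le v_+<\infty$.

A two-valued $V$ gives Bernoulli–Gaussian coefficients observed in white noise.

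**(A2) Parameters.** We have $s=\lfloor\theta n\rfloor$, with $\theta\in(0,1)$ and $\lambda_0>0$ fixed. Problem (1) is solved exactly.

**(A3) Random Start.** The matrix $\sqrt2\,\hat W_0$ is Haar orthogonal and independent of the data.

**(A4) First Block.** We have $M_1\ge n^6$ for the online algorithms, and $M_1\ge n^9$ for the batch algorithm. We have not optimized these exponents.

### C. Expected Update

The expected update is $F(W)=\mathbb E[H_s(Wy)y^T]$. Let $Z$ be standard normal with density $\varphi$, and define $\xi$ by $\mathbb P(|Z|>\xi)=\theta$. Set

$$\Xi(x)=\mathbb E\big[Z^2\mathbf 1\{xZ^2>\xi^2\}\big],\qquad a=\Xi(1)=\theta+2\xi\varphi(\xi),$$

$$\gamma=\frac{\theta+2\xi\varphi(\xi)}{4\,\xi^3\varphi(\xi)\operatorname{Var}V},\qquad T_n=\frac{\gamma n}{\log n}.$$

The *relative sparsification error* of $W$ is

$$\frac{\mathbb E\|Wy-H_s(Wy)\|_2^2}{\mathbb E\|Wy\|_2^2}=1-\frac{\langle F(W),W\rangle}{\|W\|_F^2}. \tag{3}$$

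For white Gaussian noise and orthogonal $W$, this error tends to $1-a$.

## III. Main Results

The *overlap* of $W$ is the largest absolute cosine between a row of $W$ and a row of $W_*$. Let $J(\rho)$ be the first update at which $\hat W_J$ has overlap at least $\rho$.

**Theorem 1:** Let A1–A4 hold, and fix $\rho,\epsilon\in(0,1)$. The following hold with probability tending to one as $n\to\infty$.

(i) For each of the three algorithms, $|\tau_{J(\rho)}-T_n|\le\epsilon T_n$.

(ii) The number of signals used by the online algorithm satisfies
$$M_1e^{(1-\epsilon)\gamma n/\log n}\le t_{J(\rho)}\le M_1e^{(1+\epsilon)\gamma n/\log n}.$$

(iii) Within a factor $1\pm\epsilon$, the batch algorithm needs $T_n$ iterations, and the algorithm with forgetting needs $T_n/(1-\kappa)$ blocks.

(iv) Whenever $\tau_J\le(1-\epsilon)T_n$, the overlap of $\hat W_J$ is at most $C_\epsilon\ell$, and its relative sparsification error is within $\epsilon$ of $1-a$.

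The threshold does not depend on $\rho$. On this scale, a correlation of $0.01$ takes as long to reach as a correlation of $0.99$. By (iii), forgetting reduces the sample size to $O(n^7/\log n)$.

Statement (iv) applies even to highly sparsifiable data. For Bernoulli–Gaussian coefficients with activity probability below $\theta$ and noise variance $\sigma^2$, the error of $W_*$ is at most $\sigma^2+o(1)$, whereas $1-a$ does not depend on $\sigma$.

The signals in [1] are unit vectors with a density. The theorem also holds for such signals, namely for the direction $y/\|y\|_2$ under the law reweighted by $\|y\|_2^2/n$. After multiplication by $\sqrt n$, which does not change the learned transforms, these signals have the same $F$, identity covariance, and bounded coordinate moments. The proof uses nothing else about the data.

## IV. Proof of the Main Results

By equivariance we take $W_*=I$, and write $Q_0=\sqrt2\,\hat W_0$. We proceed in the following order.

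1. The algorithms approximately follow a cubic recursion on the orthogonal group.
2. In a truncated version of that recursion, all entries follow $\dot x=cx^3$ up to small errors.
3. The algorithms track the truncated recursion until just before the first blow-up.
4. A bounded number of entries then separate from the rest, and one of them approaches one.

### A. Reduction to a Cubic Recursion

Define

$$\Lambda(q)=\frac1a\mathbb E\,\Xi\big(1+q^2(V-1)\big),\qquad \Upsilon(q)=\frac qa\mathbb E\Big[(V-1)\,\Xi\big(1+q^2(V-1)\big)\Big].$$

These functions are even and odd, respectively. Since $\Xi$ is smooth, $\Xi'>0$, and $\mathbb EV=1$, we have for $0\le q\le1$

$$\Lambda(q)\ge1/C,\qquad|\Lambda(q)-1|\le Cq^4,\qquad q^3/C\le\Upsilon(q)\le Cq^3. \tag{4}$$

The next lemma is proved in Appendices A and B.

**Lemma 1:** There are numbers $a_n\to a$ and $c=c_n\to1/(8\gamma)$ such that the following hold for every orthogonal $Q$.

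(a) There is a symmetric $S$, with $\|S\|\le C\|Q^{\circ3}\|$ in both the spectral and Frobenius norms, such that
$$F(Q)/a_n=(I+S)Q+2cQ^{\circ3}+O_F\big(\|Q^{\circ5}\|_F+\|Q^{\circ3}\|_2\|Q^{\circ3}\|_F\big).$$

(b) Let $Q^\flat$ be $Q$ with its first $m$ diagonal entries set to zero. If $\|(Q^\flat)^{\circ3}\|_F\le Rn^{-1/2}$, then, with a constant depending also on $m$ and $R$,
$$F(Q)/a_n=Q+\sum_{i\le m}e_i\big[(\Lambda(Q_{ii})-1)e_i^TQ+\Upsilon(Q_{ii})e_i^T\big]+O_F(n^{-1/2}).$$

(c) If $\|W-Q\|_2\le1/2$, then $\|F(W)-F(Q)\|_F\le C\|W-Q\|_F$.

Define $w>0$ by $w^2=\lambda_0n/(2(\lambda_0n+1-a_n))$, so that $w=2^{-1/2}+O(1/n)$. Put $A_0=Q_0$ and

$$A_J=(1-\eta_J)A_{J-1}+\eta_J\frac{F(\hat W_{J-1})}{a_nw},\qquad Q_J=\mathcal P(A_J),\qquad N_J=A_J-Q_J.$$

Call $A_J$ *admissible* if $\|A_J^{-1}\|_2$ and $\|N_J\|_F$ are at most $\log n$. Appendix D proves the following.

**Lemma 2:** With probability tending to one, for all $J\ge1$ such that $\tau_J\le n$ and $A_0,\dots,A_J$ are admissible,
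$$\|\hat W_J/w-Q_J\|_F\le C\|N_J\|_F/n+n^{-3/2}.$$

We work on this event from now on, and consider only times $\tau_J\le n$. By Lemma 1(c) and the homogeneity of $F$, admissibility up to $J-1$ gives, for $J\ge2$,

$$A_J=(1-\eta_J)A_{J-1}+\eta_J\Big[F(Q_{J-1})/a_n+O_F\big(\|N_{J-1}\|_F/n+n^{-3/2}\big)\Big]. \tag{5}$$

We also need an expansion of the polar factor. If $S$ is symmetric, $0\le\eta\le1$, and $\|S\|_2+\|X\|_2$ is small, then

$$\mathcal P(I+S+\eta X)=I+\tfrac\eta2(X-X^T)+O_F\big(\eta(\|S\|_2+\|X\|_2)\|X\|_F\big). \tag{6}$$

Indeed, $\mathcal P(I+S)=I$. The power series of $Y(Y^TY)^{-1/2}$ shows that the derivative of $\mathcal P$ at $Y$ in direction $X$ is $(X-X^T)/2+O_F(\|Y-I\|_2\|X\|_F)$.

**Lemma 3:** Let $d\le n^{-1/8}$, and suppose that for all $j<J$

$$\|Q_j^{\circ3}\|_2\le R(n^{-1}+d^3),\quad\|Q_j^{\circ3}\|_F\le R(n^{-1/2}+d^3),\quad\|Q_j^{\circ5}\|_F\le R(n^{-3/2}+d^5). \tag{7}$$

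Then $A_0,\dots,A_J$ are admissible. With constants depending also on $R$, we have $\|N_J\|_F\le C(n^{-1/2}+d^3)$ and

$$Q_J=Q_{J-1}+\eta_Jc\,\Pi(Q_{J-1},Q_{J-1}^{\circ3})+O_F\big(\eta_J(n^{-3/2}+d^4)\big).$$

*Proof:* By Theorem 2 in Appendix C, $\|N_J\|\le\|A_J-Q_{J-1}\|$ in both norms. Hence (5), Lemma 1(a) and induction give the Frobenius bound, and then $\|N_J\|_2\le C(n^{-1}+d^3)$. Admissibility follows.

Since $N_{J-1}Q_{J-1}^T$ is symmetric, we can write $A_JQ_{J-1}^T=I+S'+\eta_JX$. Here $S'$ is symmetric, $\|S'\|_2\le C(n^{-1}+d^3)$, and
$$X=2cQ_{J-1}^{\circ3}Q_{J-1}^T+O_F(n^{-3/2}+d^4).$$
Now apply (6), using $(n^{-1}+d^3)(n^{-1/2}+d^3)\le C(n^{-3/2}+d^4)$. For $J=1$, the matrix $A_1$ is $F(Q_0)/a_n$ times a scalar $1+O(1/n)$, which is absorbed in the same bounds. ∎

### B. A Truncated Recursion

Let $K$ be a large constant. Define $T$, $\delta$, and the blow-up times $T_{ij}$ of $\dot x=cx^3$ by

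$$\frac1{2cT}=\frac{4\log n-\log\log n}n,\qquad\delta=\frac{KT}{\log n},\qquad T_{ij}=\frac1{2cQ_{0,ij}^2}.$$

Then $T/T_n\to1$. Put
$$\mathcal L=\{(i,j):T_{ij}<1.1T\},\qquad \mathcal M=\{(i,j):T_{ij}\le T+10^4\delta\}.$$
Let $\Omega$ be the set of $Q_0$ for which:

- $|\min T_{ij}-T|\le\delta$ and $|\mathcal L|\le n^{1/5}$;
- $|\mathcal M|\le m_0$, and no two elements of $\mathcal M$ share a row or column;
- every row and column $u$ of $Q_0$ satisfies $\|u\|_{10}^{10}\le Cn^{-4}$.

**Lemma 4:** By taking $K$ and then $m_0$ large, $\liminf_n\mathbb P(\Omega)$ can be made arbitrarily close to one.

*Proof:* Theorem 3 gives the condition on $\min T_{ij}$. For $1\le x=O(\log n)$, the density of a spherical coordinate gives $\mathbb P(nQ_{0,11}^2>x)\le Cx^{-1/2}e^{-x/2}$. Hence $\mathbb E|\mathcal L|\le n^{2/11+o(1)}$ and $\mathbb E|\mathcal M|\le e^{CK}$.

Next, $\mathbb P(Q_{0,11}^2+Q_{0,12}^2>x)=(1-x)^{(n-2)/2}$. Thus two elements of $\mathcal M$ share a row or column with probability at most $n^{-1+o(1)}$. Finally, $\|u\|_{10}$ is 1-Lipschitz with mean $O(n^{-2/5})$, so the last condition follows from Theorem 4. ∎

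Define a cap and an envelope by

$$\bar h=(2c\delta)^{-1/2}\sim2\ell\sqrt{(\log n)/K},\qquad h_J=\big(2c\max\{T-2\delta-\tau_J,\delta\}\big)^{-1/2}.$$

Let $\psi(x)=\operatorname{sign}(x)\min(|x|,\bar h)^3$ act entrywise. For $\tau_J\le T+20\delta$, define

$$\tilde Q_0=Q_0,\qquad\tilde Q_J=\mathcal P\big(\tilde Q_{J-1}+2c\eta_J\psi(\tilde Q_{J-1})\big).$$

This sequence depends only on $Q_0$. We will show that, for suitable constants $K_1$ and $K_2$,

$$\|\psi(\tilde Q_J)\|_2\le\frac{K_1}n,\qquad\big\|\tilde Q_J\psi(\tilde Q_J)^T\tilde Q_J\big\|_{\max}\le\frac{K_2h_J^3}{\log n}. \tag{8}$$

Let $\Omega_J$ be the set of $Q_0\in\Omega$ for which (8) holds at all indices below $J$. The constants are chosen in the order $K_1,K_2,K,m_0$. In this subsection, $C$ is independent of all four.

**Lemma 5:** If $K$ is large in terms of $K_2$, the following hold on $\Omega_J$.

(a) If $\tau_J\le T-3\delta$, then
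$$\Big||\tilde Q_{J,ij}|-\big(2c(T_{ij}-\tau_J)\big)^{-1/2}\Big|\le10^{-3}c\delta h_J^3,\qquad\|\tilde Q_J\|_{\max}\le h_J-\tfrac14c\delta h_J^3.$$

(b) All entries of $\tilde Q_J$ are at most $C\bar h$ in magnitude, and those outside $\mathcal L$ are at most $C\ell$. Every row and column $u$ satisfies $\|u\|_p^p\le Cn^{1-p/2}$ for $2\le p\le10$.

*Proof:* By (6) and (8), each entry obeys

$$x_j=x_{j-1}+\eta_j\big(c\psi(x_{j-1})+\varepsilon_j\big),\qquad|\varepsilon_j|\le2K_2h_{j-1}^3/\log n. \tag{9}$$

For (a), compare $x_j$ with the solution of $\dot x=cx^3$ at time $\tau_j$. Since $T_{ij}\ge T-\delta$, that solution has magnitude at most $h_j-c\delta h_j^3/3$. Its Euler error is $O(\eta_jh_j^5)$ per step. Inductively, each step multiplies the difference by at most
$$1+3c\eta_jh_{j-1}^2\le(h_j/h_{j-1})^3$$
and adds at most $3K_2\eta_jh_j^3/\log n$. The difference at index $J$ is therefore at most $3K_2Th_J^3/\log n=3K_2\delta h_J^3/K$. This proves (a).

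After time $T-3\delta$, an entry moves by at most $C\delta\bar h^3\le C\bar h$. Moreover,
$$\sum_j\eta_j|\varepsilon_j|\le CK_2\bar h/\log n\le n^{-1/2}.$$
Outside $\mathcal L$, therefore, $|x_j|$ is dominated by the solution of $\dot x=cx^3$ started at $|x_0|+n^{-1/2}$, whose blow-up time exceeds $1.05T$. Hence $|x_J|\le C(|x_0|+n^{-1/2})$. The entries in $\mathcal L$ contribute $o(n^{-4})$ to a sum of tenth powers. This gives the case $p=10$, and Hölder's inequality gives the others. ∎

Let $C_0$ exceed the constant in Lemma 5(b) by one. Call a sequence of orthogonal matrices $U_0,\dots,U_J$ *$R$-regular* if, for every $j<J$:

- $\|U_{j+1}-U_j-\eta_{j+1}c\,\Pi(U_j,\psi(U_j))\|_F\le R\eta_{j+1}n^{-3/2}$;
- $\|\psi(U_j)\|_2\le R/n$, and at most $n^{1/5}$ entries of $U_j$ exceed $C_0\ell$ in magnitude;
- $\|U_j\|_{\max}\le C_0\bar h$ and $\min(\|U_j\|_{\max},\bar h)\le h_j$.

On $\Omega_J$, the truncated sequence is $R$-regular with $R$ depending only on $K_1$.

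**Lemma 6:** The differences $\Delta_j=U_j-U_j'$ of two $R$-regular sequences satisfy

$$\|\Delta_J\|_F\le C\big(\|\Delta_0\|_F+n^{-1/3}\big), \tag{10}$$

$$\|\Delta_J\|_F\le C(h_J/\ell)^3\big(\|\Delta_0\|_F+R\ell(\log n)^{-3/2}\big), \tag{11}$$

where $C$ is independent of $R$.

*Proof:* Drop the index and put $Y=\psi(U)-\psi(U')$. Then

$$\Pi(U,\psi(U))-\Pi(U',\psi(U'))=Y-UY^TU'-U\psi(U)^T\Delta-\Delta\psi(U')^TU'.$$

The last two terms have total norm at most $2R\|\Delta\|_F/n\le\ell^2\|\Delta\|_F$. Let $\mathcal B$ be the set of positions where $U$ or $U'$ exceeds $C_0\ell$ in magnitude. Separating these positions gives
$$\|Y\|_F\le C\ell^2\|\Delta\|_F+Cn^{1/10}\bar h^3.$$
Since $T\ell^2\le C$ and $Tn^{1/10}\bar h^3=o(n^{-1/3})$, Gronwall's inequality gives (10).

For (11) we need the exact growth rate. The identity $U'\Delta^TU=-\Delta$ gives, for every $X$,

$$\langle\Delta,X-UX^TU'\rangle=2\langle\Delta,X\rangle. \tag{12}$$

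First let $X$ be the restriction of $\Delta$ to $\mathcal B$. Then $|\langle X,UX^TU'\rangle|\le\varepsilon\|X\|_F^2$, where $\varepsilon=C\bar h^2n^{1/5}$. Cauchy–Schwarz in (12) yields $2\|X\|_F^2\le(1+\varepsilon)\|\Delta\|_F^2$. Now apply (12) to $Y$:

$$\langle\Delta,Y-UY^TU'\rangle\le6h^2\|X\|_F^2+C\ell^2\|\Delta\|_F^2\le(3h^2+C\ell^2)\|\Delta\|_F^2.$$

The term quadratic in $\eta$ is $O(\eta^2h^4\|\Delta\|_F^2)$, and $h^4\le\ell^2$. Thus a step multiplies $\|\Delta\|_F$ by at most $1+\eta(3ch^2+C\ell^2)$ and adds at most $2R\eta n^{-3/2}$. The product of these factors is at most $C(h_J/\ell)^3$; those after time $T-3\delta$ contribute a constant because $c\delta\bar h^2=1/2$. Finally, $Tn^{-3/2}\le C\ell(\log n)^{-3/2}$. ∎

**Proposition 1:** For suitable $K_1,K_2$ and every sufficiently large $K$, the bounds (8) hold for all $\tau_J\le T+20\delta$ on $\Omega$, except on an event of probability $o(1)$.

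*Proof:* Fix $J$. Changing row signs of $Q_0$ preserves $\Omega_J$ and changes the same row signs of $\tilde Q_J$. We use this symmetry through Lemma 8 in Appendix C.

Suppose that $\|u\|_2,\|v\|_2\le1$, and that one of the two vectors has $\|\cdot\|_4^4\le C/k$. By Cauchy–Schwarz and Lemma 5(b) with $p=8$,
$$\sum_{i,j}u_i^2v_j^2\tilde Q_{J,ij}^4\le Ck^{-1/2}n^{-3/2}.$$
Therefore, for two starting points in $\Omega_J$,

$$\big|u^T\big(\psi(\tilde Q_J)-\psi(\tilde Q_J')\big)v\big|\le\frac Cn\Big(\frac nk\Big)^{1/4}\|\tilde Q_J-\tilde Q_J'\|_F. \tag{13}$$

*First bound.* For dyadic $k\le n$, consider pairs $u,v$ in the unit ball such that each has at most $2k$ nonzero entries, one of them has $\ell_\infty$ norm at most $k^{-1/2}$, and $u$ has a zero coordinate. The last condition provides a diagonal sign matrix $D$ with $\det D=1$ and $Du=-u$.

For fixed supports, the vectors range over symmetric convex bodies. Each body has a $1/4$-net, in its own norm, of size at most $9^{2k}$. The supremum of a bilinear form is at most twice its maximum over these nets. Counting supports, there are at most $\exp(Ck\log(en/k))$ pairs of net points. By (10), (13) and Lemma 8, outside a subset of $\Omega_J$ of probability $n^{-10}$, all pairs at all scales satisfy

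$$|u^T\psi(\tilde Q_J)v|\le\frac Cn\Big(\frac nk\Big)^{1/4}\Big(\sqrt{\frac kn\log\frac{en}k}+n^{-1/3}\Big). \tag{14}$$

For arbitrary unit vectors, let $u^{(k)}$ keep the entries of $u$ ranked $k,\dots,2k-1$ in magnitude. Let $u^{(<k)}$ and $u^{(\le k)}$ denote the partial sums. Then
$$uv^T=\sum_k\big[u^{(k)}(v^{(\le k)})^T+u^{(<k)}(v^{(k)})^T\big].$$
Every pair on the right is covered by (14). Summing over dyadic $k$ gives $\|\psi(\tilde Q_J)\|_2\le C/n$. Take $K_1=2C$.

*Second bound.* Restrict to the subset of $\Omega_J$ where the first bound in (8) holds at $J$. The function $(\tilde Q_J\psi(\tilde Q_J)^T\tilde Q_J)_{ij}$ is $(CK_1/n)$-Lipschitz in $\tilde Q_J$ on this set. For the outer factors this follows from the first bound. For the middle factor, use (13) with $k=n$, taking for $u$ and $v$ a column and a row.

This function changes sign when row $i$ and one other row of $Q_0$ are negated. By (11) and Lemma 8 with $r=C\ell$, outside probability $n^{-10}$ all these entries are at most
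$$\frac{CK_1}n(h_J/\ell)^3\ell=\frac{CK_1h_J^3}{\log n}.$$
Take $K_2=2CK_1$.

*All indices.* There may be exponentially many updates, so we use a grid. For each integer $k\ge0$, take the first index with $\tau_J\ge kn^{-3}$. At most $n^4$ such indices occur. Every $J$ has a grid index $J'\le J$ with $\tau_J-\tau_{J'}\le n^{-3}$. If (8) first fails at $J$, then $Q_0\in\Omega_{J'}$ and $\|\tilde Q_J-\tilde Q_{J'}\|_F\le n^{-3}$. Hence (8) with halved constants fails at $J'$. A union bound over the grid completes the proof. ∎

### C. Emergence of the First Row

We now work on the event of Proposition 1. Put $d_J=\|Q_J-\tilde Q_J\|_F$ and $\mu_J=\|Q_J\|_{\max}$. If $d_j\le d\le n^{-1/8}$, then $Q_j$ satisfies (7), with $R$ depending only on $K_1$. This follows from (8), Lemma 5(b), and

$$\|Q_j^{\circ3}-\psi(\tilde Q_j)\|_F\le C(\bar h^2d+d^3+n^{1/10}\bar h^3)\le n^{-1}+Cd^3.$$

Let $J_0$ be the last index with $\tau_{J_0}\le T-3\delta$.

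**Proposition 2:** For $K$ large and all $J\le J_0$, we have $d_J\le\ell$ and $\mu_J\le h_J$. Moreover, $\mu_{J_0}\ge\bar h/3$, and the entries of $Q_{J_0}$ and $\tilde Q_{J_0}$ outside $\mathcal M$ are at most $\bar h/50$ in magnitude.

*Proof:* Suppose that $d_j\le\min(\ell,c\delta h_j^3/4)$ for $j<J$. By Lemma 5, $\mu_j\le h_j$, so $\psi(Q_j)=Q_j^{\circ3}$. Lemma 3 with $d=\ell$ shows that $Q_0,\dots,Q_J$ is $R$-regular, with $R$ depending only on $K_1$. By (11),
$$d_J\le CR(h_J/\ell)^3\ell(\log n)^{-3/2}.$$
This is both $o(\delta h_J^3)$ and at most $CRK^{-3/2}\ell$, which closes the induction. The claims at $J_0$ follow from Lemma 5(a), the definition of $\Omega$, and $\ell=o(\bar h)$. ∎

From here on, constants may depend on $K_1,K_2,K,m_0$ and $\rho$. Write $Q^\flat$ for $Q$ with the entries in $\mathcal M$ set to zero.

**Proposition 3:** There is an index $J_1$, with $\tau_{J_1}\le T+17\delta$, at which

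$$n^{-1/7}\le\mu\le2n^{-1/7},\quad\|Q^\flat\|_{\max}\le n^{-1/5},\quad\|(Q^\flat)^{\circ3}\|_F\le Cn^{-1/2},\quad\|N\|_F\le C\mu^3.$$

*Proof:* Let $b(\mu)=\bar h^{1/4}\mu^{3/4}/10$. For $\bar h/3\le\mu\le2n^{-1/7}$, we have $\bar h/25\le b\le\mu/7$ and $n^{-1/2}+\mu^2=o(b)$. We prove inductively, from $J_0$ until $\mu$ first reaches $n^{-1/7}$, that for a constant $R_1$

$$\mu_J\ge\mu_{J-1}+\tfrac c2\eta_J\mu_{J-1}^3,\qquad\|Q_J^\flat\|_{\max}\le b(\mu_J),\qquad d_J\le R_1\mu_J. \tag{15}$$

The last two inequalities hold at $J_0$. The first makes $\mu^{-2}$ decrease by at least $0.9c\eta_J$ per step. Hence this stage lasts at most $10/(c\bar h^2)=20\delta$, and (8) is available throughout. By (9), the entries of $\tilde Q$ outside $\mathcal M$ stay below $\bar h/20$.

Drop the index $J-1$, and put $\Delta=Q-\tilde Q$ and $Y=Q^{\circ3}-\psi(\tilde Q)$. Then
$$|Y_{kl}|\le C\big(\tilde Q_{kl}^2|\Delta_{kl}|+|\Delta_{kl}|^3+\bar h^3\mathbf 1_{\mathcal L}(k,l)\big).$$
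Also, $\sum_{k,l}Q_{il}^2Q_{kj}^2\tilde Q_{kl}^4\le C\mu^2/n$ by Lemma 5(b). Cauchy–Schwarz and (8) therefore give

$$\|Q(Q^{\circ3})^TQ\|_{\max}\le C\Big(\frac{\bar h^3}{\log n}+\frac dn+\frac{\mu d}{\sqrt n}+\mu^2d^3+\mu^2n^{1/5}\bar h^3\Big)=o(\mu^2b).$$

By Lemma 3, each entry $x$ of $Q$ changes by $\eta_J(cx^3+o(\mu^2b))$. Thus $\mu_J=\mu+(1+o(1))\eta_Jc\mu^3$. The barrier $b$ increases by $(3/4+o(1))\eta_Jc\mu^2b$, whereas the magnitude of an entry outside $\mathcal M$ increases by at most $(1/49+o(1))\eta_Jc\mu^2b$. This proves the first two inequalities in (15).

Separating $\mathcal M$ from its complement gives $\|Y\|_F\le C(\mu^3+b^2d)$. Subtracting the two recursions, we obtain
$$d_J\le(1+C\eta_Jb^2)d+C\eta_J\mu^3.$$
Here $C$ is independent of $R_1$, because the terms that involve $R_1$ are $o(\eta_J\mu^3)$. By the growth of $\mu$,
$$\sum\eta\mu^3\le C\mu_J,\qquad\sum\eta b^2\le C\int_{\bar h/3}^\infty\bar h^{1/2}x^{-3/2}\,dx\le C.$$
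Gronwall's inequality gives $d_J\le C\mu_J$, and we take $R_1=C$.

At the final index, $b\le n^{-1/5}$ and $\|(Q^\flat)^{\circ3}\|_F\le C(n^{-1/2}+b^2d)\le Cn^{-1/2}$. The bound on $N$ follows from Lemma 3. ∎

**Proposition 4:** The overlap of $\hat W_J$ reaches $\rho$ by effective time $\tau_{J_1}+Cn^{2/7}$.

*Proof:* Permute coordinates and change row signs so that $\mathcal M=\{(i,i):i\le m\}$ and $q_i=Q_{J_1,ii}\ge0$.

*A comparison sequence.* In the first $m$ columns of $Q_{J_1}$, delete the off-diagonal entries of the leading $m\times m$ block. The lower parts of these columns have Gram matrix $\operatorname{diag}(1-q_i^2)+O(n^{-1/5})$, so a correction of size $O(n^{-1/5})$ to those parts restores orthonormality. Using $m$ small plane rotations, we obtain an orthogonal $Q'=Q_{J_1}+O_F(n^{-1/5})$ with leading block $\operatorname{diag}(q_i)$.

Writing $q_i=\cos\alpha_i$, we have
$$Q'e_i=\cos\alpha_i\,e_i-\sin\alpha_i\,v_i,\qquad Q'^Te_i=\cos\alpha_i\,e_i+\sin\alpha_i\,u_i.$$
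Both families $\{e_i,v_i\}_{i\le m}$ and $\{e_i,u_i\}_{i\le m}$ are orthonormal, and $\|u_i\|_6,\|v_i\|_6\le Cn^{-1/6}$.

Set $A'_{J_1}=Q'$, $Q_J'=\mathcal P(A_J')$, and
$$A_J'=(1-\eta_J)A'_{J-1}+\eta_J\Big[Q'_{J-1}+\sum_{i\le m}e_i\big((\Lambda_i-1)e_i^TQ'_{J-1}+\Upsilon_ie_i^T\big)\Big].$$
The coefficients are taken from the actual trajectory: $\Lambda_i=\Lambda(Q_{J-1,ii})$ and $\Upsilon_i=\Upsilon(\max\{Q_{J-1,ii},0\})$.

Only the $2\times2$ blocks from $\operatorname{span}(e_i,u_i)$ to $\operatorname{span}(e_i,v_i)$ change. Consequently $\|((Q_J')^\flat)^{\circ3}\|_F\le Cn^{-1/2}$ throughout. Inductively, each block is a convex combination of matrices
$$\begin{pmatrix}\Lambda\cos\alpha+\Upsilon&\Lambda\sin\alpha\\-\sin\alpha&\cos\alpha\end{pmatrix},\qquad0\le\alpha\le\frac\pi2,\quad\frac1C\le\Lambda\le C,\quad0\le\Upsilon\le C.$$
Such a combination $X$ satisfies $\det X\ge(X_{21}^2+X_{22}^2)/C\ge1/(2C)$. Its singular values are therefore bounded above and below.

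The polar factor of $X$ has angle $\alpha=\arg z$, where $z=X_{11}+X_{22}+\mathrm i(X_{12}-X_{21})$. An update replaces $z$ by $re^{\mathrm i\alpha}+\eta_J\Upsilon_i$, with $1/C\le r\le C$. The new angle lies in $[0,\alpha]$, which preserves the stated form. The derivative of $\cos\arg(re^{\mathrm i\alpha}+x)$ in $x$ is $r^2\sin^2\alpha/|re^{\mathrm i\alpha}+x|^3$, so

$$\cos\alpha_{\rm new}\ge\cos\alpha+\eta_J\Upsilon_i\sin^2\alpha/C. \tag{16}$$

In particular, $\mu_J'=\max_{i\le m}Q'_{J,ii}$ is nondecreasing and at least $n^{-1/7}$.

*The comparison.* We show inductively that $\epsilon_J=\|A_J-A_J'\|_F\le n^{-1/6}$ until $\mu'$ reaches $(1+\rho)/2$. Initially $\epsilon_{J_1}\le Cn^{-1/5}$.

Suppose that the bound holds up to $J-1$. The matrices $A_j$ are then admissible, and Theorem 2 gives $\|Q_j-Q_j'\|_F\le Cn^{-1/6}$. Hence Lemma 1(b) applies to $Q_j$. Also, $-Cn^{-1/6}\le Q_{j,ii}\le2\mu_j'$, so taking the positive part in $\Upsilon_i$ costs only $O(n^{-1/2})$.

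As in Lemma 3, (4) and (5) give $\|A_j-Q_j\|_F+\|A_j'-Q_j'\|_F\le C(\mu_j')^3$. Together with the uniform lower bound on singular values, Theorem 2 now gives the sharper estimate $\|Q_j-Q_j'\|_F\le(1+C(\mu_j')^3)\epsilon_j$. Subtracting the recursions yields
$$\epsilon_J\le\big(1+C\eta_J(\mu_{J-1}')^3\big)\epsilon_{J-1}+C\eta_Jn^{-1/2}.$$

By (4) and (16), $\mu_J'\ge\mu_{J-1}'+\eta_J(\mu_{J-1}')^3/C$. Therefore $\sum\eta(\mu')^3\le C$ and $\sum\eta\le Cn^{2/7}$ during this stage. Hence
$$\epsilon_J\le C(n^{-1/5}+n^{-3/14})\le n^{-1/6},$$
which closes the induction. When $\mu'$ reaches $(1+\rho)/2$, Lemma 2 shows that the overlap of $\hat W_J$ exceeds $\rho$. ∎

*Proof of Theorem 1:* By Proposition 2 and Lemma 2, the overlap is at most $2h_J=o(1)$ for $J\le J_0$. With Propositions 3 and 4, this gives
$$T-3\delta\le\tau_{J(\rho)}\le T+18\delta.$$
For each fixed $K$, we have $\delta=o(T)$ and $T/T_n\to1$. Lemma 4 makes the limiting failure probability arbitrarily small, which proves (i). Statements (ii) and (iii) follow from (2).

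If $\tau_J\le(1-\epsilon)T_n$, then $h_J\le C_\epsilon\ell$. Moreover, Lemma 1(a) gives $\langle F(Q_J),Q_J\rangle/n=a+o(1)$ uniformly in such $J$. Lemmas 1(c) and 2, together with (3), give (iv). ∎

## V. Conclusions

Stale codes and recomputed codes lead to the same limiting objective, but the sample sizes required differ exponentially. On planted data, batch learning finds its first row in about $\gamma n/\log n$ iterations, and online learning with uniform weights needs the exponential of that many signals. A fixed forgetting factor removes the exponential.

Our upper bound concerns the first row; recovery of all rows from a random start is not proved here. The lower bound of course applies to full recovery as well. We also do not treat updates made before a first block of polynomial size has arrived.

## Appendix A: Derivatives of the Smoothed Thresholding Energy

Let $f(z)=\frac12\|H_s(z)\|_2^2$, so that $\nabla f=H_s$ almost everywhere. For a constant-coefficient differential operator $P$, write $[P]_\Sigma$ for $P$ applied to $u\mapsto\mathbb Ef(u+z)$ at $u=0$, where $z\sim\mathcal N(0,\Sigma)$.

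**Lemma 7:** Let $v_-I\preceq\Sigma\preceq v_+I$. If a multi-index $\alpha$ has $|\alpha|\ge2$ and involves exactly $k$ coordinates, then $|[\partial^\alpha]_\Sigma|\le C_{|\alpha|}n^{1-k}$.

*Proof:* Write $z=u+\sqrt{v_-}\,g$, with $u$ Gaussian and $g$ independent and standard normal. Condition on $u$. Let $\mathcal I$ be the support of $\alpha$, and put $p_l(r)=\mathbb P(|z_l|>r\mid u)$ and $\phi(x)=\min(x,s)$. We have
$$f(z)=\int_0^\infty r\,\phi\big(\#\{l:|z_l|>r\}\big)\,dr.$$
The expected integrand is affine in each $p_l$. Therefore

$$\partial_u^\alpha\mathbb E_gf(z)=\int_0^\infty\chi(r)\,\mathbb E\big[\Delta^k\phi(X_r)\big]\,dr,\qquad\chi(r)=r\prod_{i\in\mathcal I}\partial_{u_i}^{\alpha_i}p_i(r), \tag{17}$$

where $\Delta$ is the forward difference and $X_r=\#\{l\notin\mathcal I:|z_l|>r\}$.

Since $\int|\chi|\le C(1+\|u\|_2)$, the event $\|u\|_2^2>2v_+n$ contributes an exponentially small amount. On its complement, Hoeffding's inequality gives constants $0<r_1<r_2$ such that, except with probability $e^{-n/C}$, we have $X_{r_1}\ge(1+\theta)n/2$ and $X_{r_2}\le\theta n/2$.

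For $k=1$, use $\Delta\phi(x)=1-\mathbf 1\{x\ge s\}$. The first term contributes $\partial_{u_i}^{\alpha_i}(u_i^2/2)$, which is bounded. The second is bounded because $\chi$ is bounded on $[0,r_2]$.

For $k\ge2$, we have $\Delta^2\phi(x)=-\mathbf 1\{x=s-1\}$. At an exponentially small cost, multiply $\chi$ by a fixed smooth cutoff that equals one on $[r_1,r_2]$ and has compact support in $(0,\infty)$. With $\zeta=e^{\mathrm i\vartheta}-1$, Fourier inversion gives

$$\mathbb E\Delta^k\phi(X_r)=-\frac1{2\pi}\int_{-\pi}^\pi\zeta^{k-2}e^{-\mathrm i\vartheta(s-1)}\prod_{l\notin\mathcal I}\big(1+p_l(r)\zeta\big)\,d\vartheta.$$

On the support of the cutoff, $\chi$ and all $p_l$ have bounded derivatives, and $p_l'\le0$. At least $n/3$ indices outside $\mathcal I$ have $u_l^2\le4v_+$. For these, $-p_l'$ and $p_l(1-p_l)$ are at least $1/C$. Since $|1+p\zeta|^2=1-p(1-p)|\zeta|^2$, the range $|\vartheta|\ge1/2$ is exponentially small.

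For $|\vartheta|\le1/2$, write the product as $e^{\Phi(r)}$. Then $\operatorname{Re}\Phi\le0$ and $|\Phi^{(j)}|\le C_jn|\vartheta|$. Because $\operatorname{Re}(1+p\zeta)^{-1}\ge2/3$,
$$|\Phi'|=|\zeta|\,\Big|\sum_l\frac{p_l'}{1+p_l\zeta}\Big|\ge n|\vartheta|/C.$$
Integrating by parts $k$ times in $r$ bounds (17) by
$$C\int|\vartheta|^{k-2}(1+n|\vartheta|)^{-k}\,d\vartheta\le Cn^{1-k}.\qquad∎$$

## Appendix B: Proof of Lemma 1

We use Gaussian interpolation and Lindeberg's replacement method. The heat equation reads

$$\frac d{dt}[P]_{\Sigma+tX}=\frac12\sum_{k,l}X_{kl}[\partial_k\partial_lP]_{\Sigma+tX}. \tag{18}$$

Given the $V_j$, the vector $Qy$ is Gaussian with covariance $\Sigma=Q\operatorname{diag}(V_j)Q^T$. With $D_j=\sum_kQ_{kj}\partial_k$, (18) gives $\partial_{V_j}[P]_\Sigma=\frac12[D_j^2P]_\Sigma$. Put

$$\omega_i=\sum_jQ_{ij}^4,\qquad\bar\omega=\frac1n\sum_i\omega_i,\qquad\pi^{(p)}_{ij}=|Q_{ij}|^p+\frac1n\sum_k|Q_{kj}|^p.$$

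The $\omega_i$ are the diagonal entries of $Q^{\circ3}Q^T$ and are at least $1/n$. Also, $\|\pi^{(p)}\|_F\le2\|Q^{\circ p}\|_F$. For bounded $p$ and a nonempty set $\mathcal I$ of bounded size, the AM–GM inequality gives

$$\sum_{k_1,\dots,k_p}|Q_{k_1j}\cdots Q_{k_pj}|\;n^{|\mathcal I|-|\mathcal I\cup\{k_1,\dots,k_p\}|}\le C\sum_{i\in\mathcal I}\pi_{ij}^{(p)}. \tag{19}$$

Replace the $V_j$ by 1 one at a time. The linear Taylor terms have mean zero. By Lemma 7 and (19) with $p=4$, for $\alpha$ with support $\mathcal I$,

$$\big|\mathbb E[\partial^\alpha]_\Sigma-[\partial^\alpha]_I\big|\le Cn^{1-|\mathcal I|}\Big(\bar\omega+\sum_{i\in\mathcal I}\omega_i\Big). \tag{20}$$

The same bound holds if some $V_j$ have already been set to 1. By symmetry, $[\partial^\alpha]_I=0$ unless every exponent is even.

*Part (a).* Put $a_n=[\partial_1^2]_I$, $\beta_1=[\partial_1^4]_I$, and $\beta_2=[\partial_1^2\partial_2^2]_I=O(1/n)$. Let $\hat\xi$ be the $s$th largest magnitude among $n-1$ standard normals independent of $Z$. Then $\mathbb E|\hat\xi-\xi|=O(n^{-1/2})$. Gaussian integration by parts gives, for $v_-\le x\le v_+$,

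$$[\partial_1^2]_{I+(x-1)e_1e_1^T}=\mathbb E\big[Z^2\mathbf 1\{xZ^2>\hat\xi^2\}\big]=\Xi(x)+O(n^{-1/2}). \tag{21}$$

In particular, $a_n=a+O(n^{-1/2})$. Likewise, $\beta_1=\mathbb E[(Z^4-3Z^2)\mathbf 1\{|Z|>\hat\xi\}]\to2\xi^3\varphi(\xi)$.

Another integration by parts gives $F(Q)_{ij}=\mathbb E\big(V_j[D_j\partial_i]_\Sigma\big)$. Thus $F(Q)/a_n=(I+S^0)Q+G$, where
$$a_n(I+S^0)_{ik}=\mathbb E[\partial_i\partial_k]_\Sigma,\qquad a_nG_{ij}=\mathbb E\big((V_j-1)[D_j\partial_i]_\Sigma\big).$$
By (19), (20), and a first-order expansion in $V_j$,

$$|S^0_{ii}|\le C(\omega_i+\bar\omega),\quad|S^0_{ik}|\le\frac Cn(\omega_i+\omega_k+\bar\omega)\ \ (i\ne k),\quad|G_{ij}|\le C\pi^{(3)}_{ij}. \tag{22}$$

Expanding to second order in $V_j$, and then using (19) and (20) for the other variances, gives
$$a_nG_{ij}=\tfrac12\operatorname{Var}V\,[D_j^3\partial_i]_I+O\big(\pi_{ij}^{(5)}+\pi_{ij}^{(3)}\max_k\omega_k\big).$$
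Since the columns of $Q$ are unit vectors, $[D_j^3\partial_i]_I=(\beta_1-3\beta_2)Q_{ij}^3+3\beta_2Q_{ij}$. Absorb the last term into $S^0$, and set $c=\operatorname{Var}V\,(\beta_1-3\beta_2)/(4a_n)$. Then $c\to1/(8\gamma)$, and (22) gives the bounds on $S$.

*Part (b).* By Cauchy–Schwarz, the row sums of $(Q^\flat)^{\circ4}$ form a vector of Euclidean norm at most $Rn^{-1/2}$. In particular, $\bar\omega=O(1/n)$. By (22), all entries of $S^0$ and $G$ other than the first $m$ diagonal ones contribute $O_F(n^{-1/2})$.

Fix $i\le m$, and let $u=Qe_i$. Lemma 7 and $\|u\|_1\le\sqrt n$ give $[D_i\partial_i]_\Sigma=Q_{ii}[\partial_i^2]_\Sigma+O(n^{-1/2})$. Conditionally on $V_i$, replacing the other variances by 1 changes the expectation of $[\partial_i^2]_\Sigma$ by $O(n^{-1/2})$, as in (20). The covariance is then $I+(V_i-1)uu^T$.

Interpolate linearly to $I+(V_i-1)Q_{ii}^2e_ie_i^T$. By (18) and Lemma 7, this costs at most
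$$C\big(\|u\|_1/n+1/n+\|u\|_1^2/n^2\big)=O(n^{-1/2}).$$
Now (21) identifies $1+S^0_{ii}$ and $G_{ii}$ with $\Lambda(Q_{ii})$ and $\Upsilon(Q_{ii})$, up to $O(n^{-1/2})$.

*Part (c).* Smooth $f$ by $f_\beta(z)=(2\beta)^{-1}\log\sum_{|\mathcal S|=s}e^{\beta\|z_{\mathcal S}\|_2^2}$. Under the corresponding Gibbs law on $\mathcal S$, let $p$ and $\mathcal C$ be the mean and covariance of the indicator vector of $\mathcal S$. Then $|\partial_if_\beta|\le|z_i|$ and
$$\nabla^2f_\beta=\operatorname{diag}(p)+2\beta\operatorname{diag}(z)\,\mathcal C\operatorname{diag}(z).$$
The rows of $\mathcal C$ sum to zero. Its off-diagonal entries are nonpositive, by Newton's inequalities for elementary symmetric polynomials. Hence $0\preceq\nabla^2f_\beta\preceq2\operatorname{diag}(\partial_i^2f_\beta)$.

The Hessian of $W\mapsto\mathbb Ef_\beta(Wy)$ in direction $X$ therefore lies between zero and
$$2\sum_i\mathbb E\big[\partial_i^2f_\beta(Wy)(Xy)_i^2\big].$$
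If $\|W-Q\|_2\le1/2$, then $z=Wy$ is conditionally Gaussian with covariance bounded above and below. One integration by parts in $z_i$ bounds the $i$th term by $C\|e_i^TX\|_2^2$. Thus the gradient is $C$-Lipschitz on this ball, uniformly in $\beta$. It converges to $F$ as $\beta\to\infty$. ∎

## Appendix C: Useful Theorems

**Theorem 2 ([22], [23]):** The factor $\mathcal P(A)$ is a nearest orthogonal matrix to $A$ in the spectral and Frobenius norms. For nonsingular square matrices $A$ and $A'$,
$$\|\mathcal P(A)-\mathcal P(A')\|_F\le\frac{2\|A-A'\|_F}{\sigma_{\min}(A)+\sigma_{\min}(A')}.$$

**Theorem 3 ([20]):** For a Haar orthogonal $Q$, the variable $n\|Q\|_{\max}^2-4\log n+\log\log n$ converges in distribution.

**Theorem 4 ([21, Thm. 5.17]):** Under the uniform measure on either component of the orthogonal group, a function $g$ that is 1-Lipschitz in the Frobenius norm satisfies $\mathbb P(g\ge\mathbb Eg+r)\le e^{-(n-2)r^2/24}$.

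We use the following consequence, which requires no control of the function outside a given event.

**Lemma 8:** Let $D$ be a diagonal sign matrix with $\det D=1$, and let $\mathcal E$ be a set of orthogonal matrices with $D\mathcal E=\mathcal E$. Suppose that, on $\mathcal E$,
$$g(DQ)=-g(Q),\qquad|g(Q)-g(Q')|\le L(\|Q-Q'\|_F+\varepsilon).$$
Then $\mathbb P\big(\mathcal E\cap\{|g|>L(r+\varepsilon)\}\big)\le2e^{-(n-2)r^2/24}$.

*Proof:* Work on one component. The subsets of $\mathcal E$ where $g>L(r+\varepsilon)$ and where $g<-L(r+\varepsilon)$ have equal measure and are at distance at least $2r$. The distance to the first set therefore differs from its mean by at least $r$, with a fixed sign, throughout one of the two sets. Apply Theorem 4. ∎

## Appendix D: Proof of Lemma 2

Stop the algorithm if $\|\hat W_j\|_2$ ever exceeds one. We first show that, with probability tending to one, for all updates with $\tau_J\le n$ up to stopping,

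$$\|B_J-a_nwA_J\|_F+\|\Gamma_J-I\|_F\le n^{-7/4}. \tag{23}$$

For the online algorithms, both differences are weighted sums of martingale differences. The Frobenius norm of each summand, before weighting, is $O(n)$ in every fixed $L^p$. For uniform weights, Burkholder's inequality bounds the failure probability at update $J$ by $C_p(n^{11/4}t_J^{-1/2})^p$. With $p=28$, the sum over all $t_J\ge n^6$ tends to zero. With forgetting, the same bound holds with $M_1$ in place of $t_J$, and there are $O(n)$ updates.

For the batch algorithm, row $i$ of $\hat F(W)$ is row $i$ of $W$ times the empirical average of $\mathbf 1\{i\text{ is kept}\}\,yy^T$. The indicator is determined by the signs of the linear forms $(e_i\pm e_k)^TWy$. As $W$ varies, these signs have at most $(CM_1)^{2n^2}$ patterns on the sample. By symmetrization and the maximal inequality for finitely many Rademacher sums, each entry of that average has mean squared uniform deviation at most $Cn^2\log M_1/M_1$. Hence
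$$\mathbb E\sup_{\|W\|_2\le1}\|\hat F(W)-F(W)\|_F^2\le Cn^5\log M_1/M_1=o(n^{-7/2}).$$
Also, $\mathbb E\|\Gamma-I\|_F^2\le Cn^2/M_1$. This proves (23).

Put $\lambda=\lambda_0\operatorname{tr}\Gamma$ and $P=(I+\Gamma/\lambda)^{-1/2}$. The closed-form solution [1, Eq. (2)] of (1) can be written as
$$\hat W=\tfrac12\Big[\lambda^{-1}BP+\mathcal P(BP)\big(\lambda^{-2}PB^TBP+2I\big)^{1/2}\Big]P.$$
For admissible $A_J$, Theorem 2 shows that this expression is Frobenius-Lipschitz near $(B,\Gamma)=(a_nwA_J,I)$, with a constant polynomial in $\log n$. The perturbation (23) therefore changes it by $o(n^{-3/2})$.

At $\Gamma=I$, the update keeps the singular vectors of $B$ and maps a singular value $x$ to
$$\frac{x+\sqrt{x^2+2\lambda(1+\lambda)}}{2(1+\lambda)},\qquad\lambda=\lambda_0n.$$
This function maps $a_nw$ to $w$ and has derivative at most $1/(1+\lambda)$. The claimed bound follows. It implies $\|\hat W_J\|_2<1$, so stopping does not occur while the $A_j$ are admissible. ∎
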